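# Position-Aware Prompt Compression: An Optimal $(1-1/e-\varepsilon)$-Approximation for Every Monotone Attention Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to compress a prompt is that language models tend to overlook its middle. Yet submodular compressors such as PC-SubMax give a retained sentence the same value wherever it lands. We study a model that includes this effect. Retained sentences stay in source order. A sentence with $a$ retained tokens before it and $b$ after it is read independently with a known probability $p(a,b)$. The value $\Phi$ of a prompt is the expected monotone submodular utility of what is read. This objective is neither monotone nor submodular.

We show that it nevertheless has the same approximation threshold as the position-blind problem. Suppose that $p$ is nonincreasing in both arguments and that the penalty $\ell$ is a nondecreasing function of prompt length. For every fixed $\varepsilon>0$, we give a randomized algorithm, polynomial in the number of input tokens, that returns a prompt $Q$ within the budget. With high probability, $\Phi(Q)-\ell(Q)\ge(1-1/e-\varepsilon)\Phi(O)-\ell(O)$ for every feasible $O$. The constant $1-1/e$ is optimal. The assumption on $p$ cannot simply be dropped: for arbitrary profiles, quasi-polynomially many value queries guarantee only an $O(\log\log n/\log n)$ fraction of the optimum on $n$ sentences.

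## 1 Introduction

A selective compressor deletes sentences from a long prompt and passes the rest, in their original order, to a large language model. This saves tokens, and it also changes where the surviving sentences sit. Position matters because models use the two ends of a context more reliably than its middle (Liu et al., 2024). Keeping a mildly useful sentence can therefore do harm, by pushing an essential one away from the edge.

### 1.1 Related Work

Zhang, Cui, Zhang and Wang (2026) formulate selective compression as maximizing $U(S)-\ell(S)$ under a token budget, with $U$ monotone submodular. Their framework, PC-SubMax, uses an algorithm called RGM that achieves $\frac12U(O)-\ell(O)$. They list the lost-in-the-middle effect among their motivations, but their objective does not depend on position. Methods that respond to position often reorder the context, as LongLLMLingua does (Jiang et al., 2024). This is unsuitable for code, derivations or dialogue, where order carries meaning.

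In submodular optimization, the ratio $1-1/e$ is known under a knapsack constraint (Sviridenko, 2004). It is also known for position-dependent objectives when items may be placed in any order (Streeter et al., 2009; Asadpour et al., 2023). With a fixed order, the problem can be written as submodular path selection on states (sentence, offset). Recursive greedy then gives a logarithmic approximation in quasi-polynomial time (Chekuri and Pál, 2005). Recent algorithms for that general problem also lose a factor that grows with the instance (Rohwedder, 2026; arXiv:2612.31745). We know of no earlier constant-factor guarantee for our problem.

There are three obstacles.

1. *Sentences interfere with one another.* Each insertion moves every other sentence away from one end, which destroys diminishing returns.
2. *Solutions cannot be averaged.* A part of the source may be near the edge of one prompt and deep inside another. The average of their attention vectors may be unattainable, so continuous greedy does not apply directly.
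3. *There are too many attention levels to enumerate.* On $N$ tokens, power-law decay has $\Theta(\log N)$ relevant levels. Guessing where each begins in the source takes $n^{\Theta(\log N)}$ trials.

Our contributions are as follows.

- **A position-aware objective.** We let the reading probability be any function $p(a,b)$, shared by all sentences, that does not increase when text is added on either side. We assume no smoothness, no positive lower bound on $p$, and no bound on sentence lengths.
- **The optimal ratio in polynomial time.** For these profiles and length-based penalties, we obtain a randomized $(1-1/e-\varepsilon,1)$ guarantee in time polynomial in $N$ for fixed $\varepsilon$ (Theorems 1 and 2). The main tool is a *bracketed scan*. It takes a greedy step inside the unknown polytope of the optimal solution using $O_\varepsilon(\log N)$ guessed bits, although naming that polytope can take order $\log^2N$ bits.
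- **A lower bound without monotonicity.** For arbitrary profiles, no constant ratio is possible with quasi-polynomially many value queries, even with one-token sentences (Theorem 3).

These results settle approximability in the model. The polynomial has a large degree, and we make no empirical claim. Appendix A credits the techniques we build on, and Appendices B and C contain the proofs.

## 2 Problem Formulation

The source consists of sentences $1,\dots,n$ with positive integer lengths $c_i$. Write $c(S)=\sum_{i\in S}c_i$ and $N=c([n])$. The budget is an integer $B\le N$.

**Definition 1 (Utility).** The utility $U:2^{[n]}\to\mathbb R_{\ge0}$ is normalized, monotone and submodular. That is, $U(\emptyset)=0$, and $U(i\mid R)=U(R\cup\{i\})-U(R)$ is nonnegative and nonincreasing in $R$. For $x\in[0,1]^n$, let $R(x)$ contain each $i$ independently with probability $x_i$, and put $F(x)=\mathbb E\,U(R(x))$.

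**Definition 2 (Attention Profile).** A profile is a function $p:\mathbb Z_{\ge0}^2\to[0,1]$. It is *monotone* if it is nonincreasing in each argument. The attention vector of $S$ is given by $x^S_i=0$ for $i\notin S$ and
$$x^S_i=p\big(c(\{k\in S:k<i\}),\;c(\{k\in S:k>i\})\big)\qquad\text{for } i\in S.$$
The value of $S$ is $\Phi(S)=F(x^S)$.

For example, the maximum or the average of a decreasing primacy curve in $a$ and a decreasing recency curve in $b$ is monotone. It remains so after multiplication by a decreasing function of $a+b$ with values in $[0,1]$, which models dilution in long contexts.

The problem is
$$\max_{S\subseteq[n]}\ \Phi(S)-\ell(S)\qquad\text{s.t.}\quad c(S)\le B,$$
where $\ell(S)$ is a nondecreasing function of $c(S)$. Taking $p\equiv1$ and $\ell(S)=\lambda_{\rm tok}c(S)/B$ gives the PC-SubMax objective. We have value oracles for $U$, $p$ and $\ell$, and we count arithmetic operations at unit cost.

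**Example.** Take four one-token sentences with additive utilities $s,s,1,s$, where $s>0$ is small. Let $B=4$ and $\ell=0$. Let $p(a,b)=1$ if $ab=0$, and $p(a,b)=0$ otherwise. Then $\Phi(\{3,4\})=1+s$, while $\{1,3,4\}$, $\{2,3,4\}$ and $\{1,2,3,4\}$ all have value $2s$. So $\Phi$ is neither monotone nor submodular. Both RGM and the exact maximizer of $U$ keep all four sentences, and they lose an unbounded factor as $s\to0$.

## 3 Position-Aware Compression via Bracketed Scans

Throughout this section $p$ is monotone. We first maximize $\Phi$ for one budget. The penalty is handled at the end by trying every budget.

Discard sentences longer than the budget, and let $V$ be the optimal value of $\Phi$. Put $p_0=p(0,0)$ and $u=\max_iU(\{i\})$. Singletons are feasible, so
$$p_0u\le V\le np_0u. \tag{1}$$
If no sentence remains or $p_0u=0$, we return $\emptyset$. Let $1/\varepsilon\ge50$ be an integer, and set
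$$\delta=\varepsilon^2,\quad \eta=\frac{\varepsilon^3}4,\quad K=\Big\lceil\log_{1+\varepsilon}\frac1\varepsilon\Big\rceil,\quad Z=\Big(\frac1\varepsilon+1\Big)\Big(\Big\lceil\log_{1+\varepsilon}\frac N\varepsilon\Big\rceil+1\Big),\quad \nu=\frac{\varepsilon^2}{nZ}.$$

### 3.1 Construction of the Relaxation

**Marginal weights.** Let $w_i(x)=\mathbb E\,U(i\mid R(x))$. This lies in $[0,u]$ and is nonincreasing in $x$. Define $(x\oplus y)_i=x_i+y_i-x_iy_i$, which corresponds to a union of independent random sets. Let $e_i$ be the $i$th unit vector, and let $x_{<i}$ be $x$ with coordinates $i,i+1,\dots$ set to zero. Then
$$F(x\oplus se_i)-F(x)=s\,w_i(x),\qquad F(x)=\sum_ix_iw_i(x_{<i}). \tag{2}$$
It follows that
$$F(x')\ge\sum_ix'_iw_i(x_{<i})\qquad\text{whenever }0\le x'\le x. \tag{3}$$
In particular, $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$. Also, zeroing a set $D$ of coordinates costs at most $u\sum_{i\in D}x_i$.

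**Lemma 1 (Estimates).** One can sample functions $\tilde w_i\ge0$ that are nonincreasing in $x$ and can be evaluated in time $\mathrm{poly}(N,1/\nu)$. With probability at least $1-4^{-N}/2$, they satisfy $w_i(x)-\nu u\le\tilde w_i(x)\le w_i(x)$ for all $i$ and $x$.

**Layouts.** A *lane* is an ordered list of sentences together with *zones* $1,\dots,J$. Zone $j$ has an attention level $q_j\in(0,p_0]$ and a token capacity $k_j\ge0$, and we require
$$q_j\le q_{j+1}\le2q_j.$$
A lane should be pictured as running from the interior of the prompt toward an edge.

A *layout* consists of *pinned* sentences with prescribed attention levels, collected in a vector $x^0$, and of disjoint lanes of unpinned sentences. It has at most $Z$ zones in total. Each lane is of one of two kinds.

- A *flat* lane has one zone, and its sentences have length at most $\eta k_1$.
- The remaining lanes are *tails*. The levels of all zones of all tails sum to at most $\varepsilon\eta p_0/2$.

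A *filling* retains the pinned sentences and assigns some lane sentences to zones. The zone index must be nondecreasing along each lane, and zone $j$ may receive at most $k_j$ tokens. Its *nominal vector* is $x^0+x^*$, where $x^*_i=q_j$ if $i$ is assigned to zone $j$ and $x_i^*=0$ otherwise. A layout is *sound* if every filling meets the budget and has an attention vector at least its nominal vector.

**Lemma 2 (Layouts).** One can list $(N/\varepsilon)^{O(\varepsilon^{-6}\log(1/\varepsilon))}$ layouts, within a time bound of the same form, such that one of them is sound and has a filling with $F(x^0+x^*)\ge(1-5\varepsilon)V$.

**Attention mass.** Number the sentences of a lane $1,\dots,n'$ in lane order. Put $m_j=q_jk_j$ and $M_j=\sum_{j'\ge j}m_{j'}$. Given breakpoints $0=t_0\le t_1\le\dots\le t_J=n'$, consider the constraints
$$0\le y_i\le q_j\quad(t_{j-1}<i\le t_j),\qquad\sum_{i>t_{j-1}}c_iy_i\le M_j\qquad(1\le j\le J). \tag{4}$$
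Let $P(t)$ be the polytope of vectors supported on the lanes that satisfy (4) in every lane. The constraints budget the expected number of tokens *read*. They also let a low-attention zone spend the mass of a later, high-attention zone. The scan depends on this freedom, and the next lemma shows that it is harmless.

**Lemma 3 (Rounding).** Suppose that the layout is sound and that $y\in P(t)$ for some $t$. Without knowing $t$, one can sample in polynomial time a feasible set $Q$ with
$$\mathbb E\,\Phi(Q)\ge(1-\varepsilon)^2\big(F(x^0+y)-\varepsilon V\big).$$

### 3.2 Sentence Selection Procedure

Fix the layout and filling of Lemma 2. Choose breakpoints $t^*$ so that every sentence assigned to zone $j$ lies in $(t^*_{j-1},t^*_j]$. We want to run continuous greedy in $P(t^*)$, but we cannot afford to guess $t^*$.

Guess $\hat V$ with $\hat V\le V<2\hat V$, and put
$$\gamma=\frac{\varepsilon\hat V}{Z(2K+4)}.$$
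An *advice string* gives, for every zone $j$, nonnegative integers $h_j$, $z_j$ and $\Delta_{j\kappa}/\gamma$ for $-K\le\kappa\le K$. The sum of all these integers must be at most $7\hat V/\gamma$.

A zone with $h_jm_j>0$ has *demands* $(j,\kappa)$. Demand $(j,\kappa)$ can absorb $\Delta_{j\kappa}$ units of credit and has the density threshold
$$\theta_{j\kappa}=(1+\varepsilon)^\kappa h_j\gamma/m_j.$$
Other zones have no demands.

The scan maintains a working vector $x'$. A **visit** to sentence $i$ in stage $j$ does the following.

1. Set $\omega=\tilde w_i(x')$.
2. Offer $q_j\omega$ units of credit to the demands $(j',\kappa)$ of this lane with $j'\ge j$ and $\theta_{j'\kappa}\le\omega/c_i$. Serve them by increasing $j'$, and for equal $j'$ by decreasing $\kappa$. Each absorbs as much as it still can.
3. The total $g$ absorbed is the *credit* of the visit, and $g/\omega\le q_j$ is its *amount* (zero if $\omega=0$). Set $x'\gets x'\oplus\delta(g/\omega)e_i$.

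> **Algorithm 1: Bracketed scan.** Input: a layout, a vector $x$ and an advice string.
>
> Set $x'\gets x$ and $y\gets0$. For each lane, set $l_0=r_0=0$ and run stages $j=1,\dots,J$:
>
> 1. Visit sentences $l_{j-1}+1,\dots,n'$ in order. Let $\Gamma_j(t)$ be the credit collected in this stage through sentence $t$, with $\Gamma_j(l_{j-1})=0$.
> 2. Let $l_j$ and $r_j$ be the smallest and largest $t\in[l_{j-1},n']$ with $\lfloor\Gamma_j(t)/\gamma\rfloor=z_j$. Abort if there is none.
> 3. Undo this stage's visits to sentences after $r_j$. Its other visits *survive*.
> 4. For $r_{j-1}<i\le l_j$, *keep* the visit: set $y_i$ to its amount.
>
> Return $y$.

**Algorithm Overview.** With the right advice, the bracket $[l_j,r_j]$ contains $t^*_j$. It may hold many sentences, but they earn less than $\gamma$ credit in total. The next stage scans the bracket again at a level at most twice as high. Any sentence that could serve a later demand has already been offered to that demand, so the bracket now earns at most $2\gamma$. Each breakpoint can therefore be located from the previous bracket by one integer, and these integers have a small sum. Visits inside brackets are not kept, so every kept visit lies in its true zone.

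**Lemma 4 (Scan).** Assume the bounds of Lemma 1. For every $x\in[0,1]^n$, some advice string makes Algorithm 1 return a vector $y$ with $y/(1+2\varepsilon)\in P(t^*)$ and
$$F(x\oplus\delta y)-F(x)\ge\delta\big(F(x\oplus x^*)-F(x)-7\varepsilon V\big).$$

> **Algorithm 2: Position-aware compression.** For each budget $B'=1,\dots,B$, do the following with $B'$ in place of $B$.
>
> 1. Sample the estimates of Lemma 1.
> 2. Enumerate every layout from Lemma 2, every $\hat V=2^ip_0u$ with $0\le i\le\log_2n$, and every sequence of $T=1/\delta$ advice strings.
> 3. For each choice and for $s=1,\dots,T$, run Algorithm 1 on $x^{s-1}$ to get $y^s$, and set $x^s=x^{s-1}\oplus\delta y^s$.
> 4. Round $\bar y=\frac{\delta}{1+2\varepsilon}\sum_sy^s$ independently $3N/\varepsilon$ times. Ignore choices for which a step aborts or is undefined.
> 5. Record each resulting $Q$ with $c(Q)\le B'$, together with $\tilde\Phi(Q)=\sum_ix^Q_i\tilde w_i(x^Q_{<i})$.
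>
> Also record $\emptyset$ with estimate $0$. Return a recorded set maximizing $\tilde\Phi-\ell$.

**Theorem 1 (Approximation guarantee).** Let $U$ be normalized, monotone and submodular, let $p$ be a monotone profile, and let $\ell$ be a nondecreasing function of length. Algorithm 2 returns a set $Q$ with $c(Q)\le B$. With probability at least $1-2^{-N}$, every feasible $O$ satisfies
$$\Phi(Q)-\ell(Q)\ge(1-1/e-14\varepsilon)\,\Phi(O)-\ell(O).$$

Rescaling $\varepsilon$ gives the statement in the abstract.

### 3.3 Computational Complexity Analysis

**Theorem 2.** Algorithm 2 uses $(N/\varepsilon)^{O(\varepsilon^{-6}\log(1/\varepsilon))}$ oracle queries and arithmetic operations.

*Proof.* An advice string has at most $Z(2K+3)\le\hat V/\gamma$ nonnegative integer entries, with sum at most $7\hat V/\gamma$. Hence there are at most $2^{8\hat V/\gamma}$ strings. Moreover,
$$\hat V/\gamma=Z(2K+4)/\varepsilon=O\big(\varepsilon^{-4}\log(1/\varepsilon)\log(N/\varepsilon)\big).$$
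The number of sequences of $\varepsilon^{-2}$ strings thus obeys the stated bound. So does the number of layouts. All remaining factors are polynomial in $N/\varepsilon$. ∎

## 4 Lower Bounds

The constant in Theorem 1 is optimal already for $p\equiv1$, $\ell=0$ and unit lengths. Beating it by a fixed amount needs superpolynomially many value queries (Nemhauser and Wolsey, 1978; Vondrák, 2013), and is NP-hard for coverage utilities (Feige, 1998). Monotone position effects thus leave the threshold unchanged. Arbitrary position effects do not.

**Theorem 3 (Arbitrary profiles).** Fix an integer $d\ge1$. For infinitely many $n$, there are a budget and a $\{0,1\}$-valued profile, depending only on the relative depth $a/(a+b)$, with the following property on $n$ one-token sentences. For every randomized algorithm that makes at most $2^{(\log n)^d}$ value queries and returns a feasible $Q$, some normalized monotone submodular $U$ has
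$$\mathbb E\,\Phi(Q)\le O_d\Big(\frac{\log\log n}{\log n}\Big)\qquad\text{and}\qquad\max_{|S|\le B}\Phi(S)\ge\frac12 .$$

## 5 Conclusion

Under independent reading and a shared monotone profile, order-preserving compression with a length penalty has approximation threshold $1-1/e$. Without monotonicity, polynomially many queries give no constant ratio.

Two questions remain. The first is whether the degree of the polynomial can be made independent of $\varepsilon$. The second is whether the result extends to sentence-dependent profiles, or to the arbitrary modular penalties that RGM permits in the position-blind case. Our proof covers neither extension, because it exchanges mass between attention levels at the same rate for all sentences.

## Appendix A: Additional Related Work

Our outer loop is continuous greedy (Calinescu et al., 2011), with the update $\oplus$ of Feldman et al. (2011). Running a constant number of rounds with guessed marginal values comes from Badanidiyuru and Vondrák (2014) and Ene and Nguyen (2019). Guessing a value in place of a resource split also appears in Chekuri and Pál (2005).

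Pinning valuable items and deleting the remaining long ones follows Kulik et al. (2013). The correlation argument in Lemma 3 is that of Bansal et al. (2012) and Chekuri et al. (2014). To our knowledge, the mass relaxation, the bracketed scan and the reduction from two-sided profiles to lanes are new.

Theorem 3 combines a branching recursion in the style of Halperin et al. (2007) with the smoothing used in symmetry-gap lower bounds (Vondrák, 2013). A conditional bound of the same order is known for general submodular orienteering (Chekuri et al., 2026). Theorem 3 shows that this difficulty already arises from deleting sentences of a fixed text.

## Appendix B: Omitted Proofs for Section 3

### Proof of Lemma 1

Let $G_0=\lceil4n/\nu\rceil$, and let $\check x$ be $x$ rounded down to multiples of $1/G_0$. By coupling, $|w_i(\check x)-w_i(x)|\le\nu u/4$.

Draw $G$ independent uniform vectors $\xi\in[0,1]^n$. Let $\hat w_i(x)$ be the average over them of $U(i\mid\{k:\xi_k<\check x_k\})$. This is nonincreasing in $x$. By Hoeffding's inequality and a union bound, all these averages are within $\nu u/4$ of their means, except with probability $2n(G_0+1)^ne^{-G\nu^2/8}$. A polynomial $G$ makes this at most $4^{-N}/2$. Take $\tilde w_i=\max\{0,\hat w_i-\nu u/2\}$. ∎

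### Proof of Lemma 2

Let $O$ be optimal. If $|O|<1/\varepsilon$, pin all of $O$ at its true attention levels and use no lanes.

Otherwise give $o\in O$ the *share* $x^O_ow_o(x^O_{<o})$, which is at most $x^O_ou$. The shares sum to $V$. By (3), zeroing coordinates of $x^O$ costs at most their total share. A *run* is a set of consecutive members of $O$. Its *span* is the source interval from its first member to its last.

**Step 1: making the profile one-sided.** Let $L\ge1$ be the largest integer such that $O$ contains $1/\varepsilon$ disjoint runs of at least $L$ tokens each. One of these runs, $D$, has share at most $\varepsilon V$.

Separately, traverse $O$ from left to right, closing a run as soon as it exceeds $L$ tokens. Call the last sentence of a closed run a *separator*. By the maximality of $L$, there are fewer than $1/\varepsilon$ separators. Removing $D$ and the separators leaves at most $1/\varepsilon+1$ maximal runs, which we call *pieces*. Each piece has at most $L$ tokens and lies on one side of $D$.

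Delete $D$. Pin the separators outside $D$ at their attention levels in $O\setminus D$.

Consider a piece with $C$ tokens, with $A$ tokens of $O\setminus D$ before it and $A'$ after it.

- If it lies left of $D$, the *depth* of a sentence in its span is the number of retained tokens of the span to the left of that sentence. Put $\pi(d)=p(A+d,A'+C)$.
- If it lies right of $D$, measure depth from the right, and put $\pi(d)=p(A+C,A'+d)$.

The function $\pi$ is nonincreasing, and monotonicity of $p$ gives two facts.

(a) Suppose we retain the pinned separators and, from each piece's span, at most as many tokens as the piece has. The result is feasible. Each pinned separator receives at least its pinned level, and a sentence at depth $d$ receives at least $\pi(d)$.

(b) A member $o$ of the piece at depth $d$ has $x^O_o\le\pi(d)$. Indeed, in $O$ the run $D$ adds at least $L\ge C$ tokens on the other side of $o$.

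**Step 2: levels.** Use the grid $p_0(1+\varepsilon)^{-j}$ for $0\le j\le\lceil\log_{1+\varepsilon}(N/\varepsilon)\rceil$. In each piece, let $I_q$ be the interval of integer depths in $[0,C)$ at which $\pi$ rounds down to the grid value $q$. A member of the piece has *level* $q$ if its depth lies in $I_q$. By (b), such a member has $x^O_o\le(1+\varepsilon)q$.

Members with no level have $x^O_o<\varepsilon p_0/N$. By (1), their total share is at most $\varepsilon V$. Delete them.

Put $\beta=\varepsilon^3\eta/8$. A level is *high* if it exceeds $\beta p_0$, and *low* otherwise.

**Step 3: flat lanes.** The members of a piece with a given high level $q$ form a run. There are at most $f=(1/\varepsilon+1)\lceil\log_{1+\varepsilon}(1/\beta)\rceil$ such runs.

Pin the deepest sentence of each of them. Among all their other members, pin the $\lceil f/(\varepsilon\eta)\rceil$ with the largest shares, or all of them if there are fewer. Each of these sentences is pinned at its level.

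If such a run has $k$ unpinned tokens, create a flat lane of level $q$ and capacity $k$. It contains the unpinned source sentences in the run's span that have length at most $\eta k$. At most $1/\eta$ unpinned members of the run are longer, and each has share at most $\varepsilon\eta V/f$. Delete them, at a total cost of at most $\varepsilon V$.

No filling retains more tokens from the span of such a run than $O$ did. So the run's deepest sentence has at most its original depth, and everything else retained in that span is shallower. All these sentences are at depths where $\pi\ge q$.

**Step 4: tails.** Let $d_0$ be the original number of tokens in the high-level members of a piece. The piece's tail consists of the source sentences of its span that lie deeper than all those members, ordered from deepest to shallowest. It has one zone for each low grid value $q$, in increasing order, with capacity $|I_q\cap[d_0,C)|$. Zero capacities are allowed, so consecutive levels differ by the factor $1+\varepsilon$.

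The levels of all tail zones sum to at most
$$\Big(\frac1\varepsilon+1\Big)\frac{1+\varepsilon}{\varepsilon}\,\beta p_0\le\frac{4\beta p_0}{\varepsilon^2}=\frac{\varepsilon\eta p_0}2 .$$
For each low level, delete the deepest member with that level. The other members occupy only depths in $I_q\cap[d_0,C)$, so they fit in the zone. The deleted share is at most $(1+\varepsilon)u\cdot\varepsilon\eta p_0/2\le\varepsilon V$.

In any filling, a sentence in the zone of level $q$ has depth less than $d_0$ plus the capacities of the tail zones of level at least $q$. Since its own zone has positive capacity, this sum is at most $\max I_q+1$. So $\pi\ge q$ at that depth. The whole span holds at most $C$ tokens. By (a), the layout is sound.

**Value and count.** The undeleted members of $O$ form a filling. We deleted share at most $4\varepsilon V$, and each remaining nominal level is at least $x^O_o/(1+\varepsilon)$. By (3), the nominal value is at least $(1-4\varepsilon)V/(1+\varepsilon)\ge(1-5\varepsilon)V$.

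Each piece has at most one zone per grid value, so there are at most $Z$ zones. The layout is determined by the pinned sentences and by the spans, sides, level indices and token counts of the pieces and high-level runs. These are $O(f/(\varepsilon\eta))=O(\varepsilon^{-6}\log(1/\varepsilon))$ integers, each bounded by a polynomial in $N/\varepsilon$. Enumerate all such descriptions and keep those that define a layout. ∎

### Proof of Lemma 3

We first assign sentences to zones. In a flat lane, assign every sentence to the single zone.

In a tail, let $Y_i=\sum_{i'\ge i}c_{i'}y_{i'}$ and $M_{J+1}=0$. Assign each $i$ with $y_i>0$ to the zone $j$ with $M_{j+1}<Y_i\le M_j$. By (4), this zone exists and is no earlier than the zone containing $i$ under $t$. Hence $y_i\le q_j$. The assignment is nondecreasing along the lane.

From each nonempty tail zone, remove the last assigned sentence. The others have $\sum c_iy_i\le M_j-M_{j+1}=q_jk_j$. Next remove those with $c_i>\eta k_j$, whose $y$-values sum to at most $q_j/\eta$. Let $y'$ be the remaining vector. The removed coordinates sum to at most $(2/\eta)\cdot\varepsilon\eta p_0/2=\varepsilon p_0$. By (1) and (3),
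$$F(x^0+y')\ge F(x^0+y)-\varepsilon V.$$

In every zone we now have $y'_i\le q_j$, $c_i\le\eta k_j$ and $\sum c_iy'_i/q_j\le k_j$. Select each of its sentences independently with probability $(1-\varepsilon)y'_i/q_j$, and select all pinned sentences. Then empty every zone whose capacity is exceeded. The result $Q$ is a filling, so it is feasible.

Condition on a sentence of zone $j$ being selected. The load of the other sentences has mean at most $(1-\varepsilon)k_j$ and variance at most $\eta k_j^2$. By Chebyshev's inequality, the zone overflows with probability at most $\eta/(\varepsilon-\eta)^2\le\varepsilon$.

Independently mark each sentence with probability equal to its nominal level. Let $X$ be the set of selected, marked sentences. It is distributed as $R(x^0+(1-\varepsilon)y')$. By soundness and submodularity,
$$\mathbb E\,\Phi(Q)\ge\mathbb E\,U(X\cap Q)\ge\sum_i\mathbb E\big[\mathbf 1_{i\in X}\,\mathbf 1_{i\in Q}\,U(i\mid X\cap[i-1])\big].$$
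Given $i\in X$, the last two factors are nonincreasing functions of the other independent coins. Harris's inequality (1960) states that two such functions have nonnegative covariance. The sum is therefore at least $(1-\varepsilon)\mathbb E\,U(X)\ge(1-\varepsilon)^2F(x^0+y')$. ∎

### Proof of Lemma 4

**The advice.** For $o$ in the support of $x^*$, define
$$v_o(x)=x^*_o\,w_o(x\oplus x^*_{<o}).$$
This is nonincreasing in $x$ and is at most $x^*_ow_o(x)$. By (2), submodularity and soundness,
$$W:=\sum_ov_o(x)=F(x\oplus x^*)-F(x)\le F(x^*)\le V.$$
Applying the same identity at any $x'\ge x$, and using the monotonicity of $F$, gives
$$\sum_o\big(v_o(x)-v_o(x')\big)\le F(x')-F(x). \tag{5}$$

Put $\bar v_o=(1-\varepsilon)v_o(x)$. Let $O_j$ be the set of sentences that the filling assigns to zone $j$, so that $\sum_{o\in O_j}c_oq_j\le m_j$. Set $h_j=\lceil\sum_{o\in O_j}\bar v_o/\gamma\rceil$. Zones with $h_j=0$ carry no value and have no demands. If $h_j>0$, then $m_j>0$.

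In a zone with $h_j>0$, the *class* of $o\in O_j$ is the largest $\kappa\in[-K,K]$ with $\theta_{j\kappa}\le\bar v_o/(c_oq_j)$. The sentences with no class have total $\bar v$-value at most $\theta_{j,-K}m_j\le\varepsilon h_j\gamma$. Summed over all zones, this is at most $\varepsilon(V+Z\gamma)\le2\varepsilon V$.

Let $\Delta_{j\kappa}$ be the total $\bar v$-value of class $\kappa$, rounded down to a multiple of $\gamma$. A sentence of class $\kappa<K$ has $\bar v_o/\theta_{j\kappa}\le(1+\varepsilon)c_oq_j$. For the top class, $\Delta_{jK}/\theta_{jK}\le\varepsilon m_j$. Hence
$$\sum_\kappa\Delta_{j\kappa}/\theta_{j\kappa}\le(1+2\varepsilon)m_j. \tag{6}$$

Finally, define $z_j=\lfloor\Gamma_j(t^*_j)/\gamma\rfloor$, stage by stage. By induction, $l_{j-1}\le t^*_{j-1}\le t^*_j$. So $z_j$ is well defined, the scan does not abort, and
$$l_j\le t^*_j\le r_j. \tag{7}$$
The surviving visits have total credit at most $\sum\Delta_{j\kappa}\le V$, so $\sum z_j\le V/\gamma$. All advice entries together sum to at most $3V/\gamma+Z\le7\hat V/\gamma$. The advice is therefore admissible.

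**Feasibility.** By (7), a sentence kept in stage $j$ lies in $(t^*_{j-1},t^*_j]$, and its amount is at most $q_j$. Kept sentences after $t^*_{j-1}$ were kept in stage $j$ or later, so they served only demands of zones $j'\ge j$.

A visit of credit $g$ has mass $c_i\cdot g/\omega$. Each unit of credit given to a demand of threshold $\theta\le\omega/c_i$ thus accounts for mass at most $1/\theta$. By (6),
$$\sum_{i>t^*_{j-1}}c_iy_i\le(1+2\varepsilon)M_j .$$
So $y/(1+2\varepsilon)\in P(t^*)$.

**Brackets lose little credit.** A surviving visit of stage $j$ that is not kept lies in $(l_j,r_j]$ or in $(l_{j-1},r_{j-1}]$. The visits in the first interval have total credit less than $\gamma$, by the definition of the bracket.

Now consider $i\in(l_{j-1},r_{j-1}]$. It had a surviving visit in stage $j-1$, say with weight $\omega$ and credit $g$. Its weight in stage $j$ is some $\omega'\le\omega$, because $x'$ has not decreased. There are two cases.

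- If $g=q_{j-1}\omega$, its new credit is at most $q_j\omega'\le2g$.
- If $g<q_{j-1}\omega$, every demand eligible for the earlier visit was full after that visit. Every demand eligible now was eligible then, so the new credit is zero.

The earlier credits sum to less than $\gamma$, so the new ones sum to less than $2\gamma$. Each stage therefore loses at most $3\gamma$.

**Most of the reference value stays available.** Let $x'$ be the final working vector. There are at most $nZ$ surviving visits, each of amount at most $p_0$. By (1), (2) and Lemma 1,
$$F(x')-F(x)\le\delta(V+nZp_0\nu u)\le2\delta V.$$
By (7), each $o\in O_j$ has a surviving visit in stage $j$. Let $\omega_o$ be its weight. Then
$$q_j\omega_o\ge q_jw_o(x')-\nu p_0u\ge v_o(x')-\nu p_0u.$$
Call $o$ *good* if $q_j\omega_o\ge\bar v_o$. Otherwise $\varepsilon v_o(x)<v_o(x)-v_o(x')+\nu p_0u$. Summing and using (5),
$$\sum_{o\text{ not good}}v_o(x)\le\frac{2\delta V+n\nu p_0u}{\varepsilon}\le3\varepsilon V.$$

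**The demands collect that value.** Fix a zone $j$ with $h_j>0$. Let $\kappa_0$ be the smallest index whose demand is not full after stage $j$, with $\kappa_0=\infty$ if all are full.

A good $o\in O_j$ of class at least $\kappa_0$ has $\omega_o/c_o\ge\theta_{j\kappa_0}$. By the order of service, its entire offer $q_j\omega_o\ge\bar v_o$ was absorbed by demands $(j,\kappa)$ with $\kappa\ge\kappa_0$. The demands with $\kappa<\kappa_0$ are full, and each is within $\gamma$ of the value of its class. So the demands of zone $j$ absorb at least
$$\sum_{o\in O_j\text{ good, with a class}}\bar v_o-(2K+1)\gamma.$$

Sum over the zones and subtract the bracket losses. The kept visits have total credit at least
$$(1-\varepsilon)W-2\varepsilon V-3\varepsilon V-Z(2K+4)\gamma\ \ge\ W-7\varepsilon V.$$

Finally, apply only the kept visits to $x$, in their original order. At each of them the current vector is at most the working vector at the time of that visit. The true marginal weight is therefore at least the recorded $\omega$. By (2), each kept visit gains at least $\delta$ times its credit. ∎

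### Proof of Theorem 1

Fix a budget $B'$ with optimum $V$, and assume the bounds of Lemma 1. Consider the layout of Lemma 2, a correct $\hat V$ (which exists by (1)), and the advice of Lemma 4 in every round.

Since $x^{s-1}\ge x^0$, we have $F(x^{s-1}\oplus x^*)\ge(1-5\varepsilon)V$. Hence
$$F(x^s)-F(x^{s-1})\ge\delta\big((1-12\varepsilon)V-F(x^{s-1})\big).$$
After $1/\delta$ rounds, this gives $F(x^T)\ge(1-1/e)(1-12\varepsilon)V$.

By convexity, $\bar y\in P(t^*)$. Also $x^0+\bar y\ge x^T/(1+2\varepsilon)$. By (3) and Lemma 3, each rounding has expected value at least
$$(1-\varepsilon)^2\Big(\frac{(1-1/e)(1-12\varepsilon)}{1+2\varepsilon}-\varepsilon\Big)V\ \ge\ (1-1/e-12\varepsilon)V.$$
Its value never exceeds $V$, so it reaches $(1-1/e-13\varepsilon)V$ with probability at least $\varepsilon$. All $3N/\varepsilon$ trials miss this value with probability at most $e^{-3N}\le4^{-N}/2$.

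By (2) and Lemma 1, the estimates for this budget satisfy $\Phi-\varepsilon V\le\tilde\Phi\le\Phi$. So some recorded set $Q_{B'}$ has $c(Q_{B'})\le B'$ and $\tilde\Phi(Q_{B'})\ge(1-1/e-14\varepsilon)V$. All of this holds for every budget simultaneously with probability at least $1-N4^{-N}\ge1-2^{-N}$.

Given a feasible $O$, take $B'=c(O)$, with $Q_0=\emptyset$. Then $\ell(Q_{B'})\le\ell(O)$, and the optimum for $B'$ is at least $\Phi(O)$. The output $Q$ satisfies
$$\Phi(Q)-\ell(Q)\ge\tilde\Phi(Q)-\ell(Q)\ge\tilde\Phi(Q_{B'})-\ell(Q_{B'})\ge(1-1/e-14\varepsilon)\Phi(O)-\ell(O).\qquad∎$$

## Appendix C: Omitted Proofs for Section 4

### Proof of Theorem 3

Notation in this proof is local. Let $H$ be a large integer, and put
$$\tau=\frac1{2H},\qquad D=\Big\lceil\frac{2\ln(1/\tau)}\tau\Big\rceil,\qquad M=H^{2d+2}.$$
Take a tree of height $H$ in which the children of each internal node are indexed by a *part* in $[M]$ and an *alternative* in $[D]$. It has $k=(MD)^H$ leaves. A set of leaves is *consistent* if, at every node and in every part, it meets the subtree of at most one alternative.

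**Embedding consistency in a text.** Number the leaves $1,\dots,k$ lexicographically, comparing parts before alternatives at each node. Let $\sigma(v)$ be the rank of leaf $v$ when the order of the alternatives is reversed at every node. Two leaves keep their relative order exactly when their paths separate into different parts. So a set is consistent if and only if $\sigma$ is increasing on it.

By Bertrand's postulate, there is a prime $P$ with $k(k+2)<P\le2k(k+2)$. Put $B=P+1$ and $n=B+k$. Place leaf $v$ at source position $v(k+2)$. All other sentences are fillers, which the utility ignores. Let
$$a_v=v(k+2)-1-\sigma(v),$$
so that $0<a_v<P$. Define $p(a,b)=1$ if $a+b>0$ and $a/(a+b)=a_v/P$ for some $v$. Otherwise let $p(a,b)=0$.

A feasible prompt has $a+b\le P$. Since $P$ is prime, nothing is read unless $a+b=P$, that is, unless exactly $k$ sentences are deleted. In that case, a retained leaf $v$ preceded by $j\le k$ deletions has offset $v(k+2)-1-j$. This equals some $a_{v'}$ exactly when $v'=v$ and $j=\sigma(v)$. The number of preceding deletions is nondecreasing along the text, so the leaves that are read form a consistent set.

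Conversely, let $v_1<\dots<v_t$ be consistent, and put $\sigma(v_0)=0$. Delete $\sigma(v_i)-\sigma(v_{i-1})$ fillers immediately before each $v_i$, and $k-\sigma(v_t)$ fillers at the end. Then all the $v_i$ are read.

**A utility with no good consistent set.** For a leaf $v$ and a set $S$, let $f_v(S)=\mathbf 1_{v\in S}$. For an internal node, let
$$z_v=\frac1M\sum_{v'\text{ child of }v}f_{v'},\qquad f_v=\min\{1-\tau,\ 1-e^{-z_v}\}.$$
A nondecreasing concave function of a monotone submodular function is monotone submodular. So every $f_v$ is normalized, monotone and submodular.

On a consistent set, a node of height $h$ has value at most $\rho_h$, where $\rho_0=1$ and $\rho_{h+1}=1-e^{-\rho_h}$. The inequality $1-e^{-z}\le z/(1+z/2)$ gives $1/\rho_{h+1}\ge1/\rho_h+1/2$. Hence $f_{\rm root}\le2/(H+2)$ on consistent sets.

**Planting a good set.** At every internal node and in every part, choose one alternative uniformly and independently. The root is *planted*, and so are the chosen children of planted nodes. Define
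$$\chi(s)=\begin{cases}e^{-s},&0\le s\le\tau,\\ e^{-\tau}(1+\tau-s),&\tau\le s\le1.\end{cases}$$
This function is positive, decreasing and convex, and $\chi(s)\le e^{-s}$.

Set $g_v=f_v$ at planted leaves. At a planted internal node, set
$$s_v=\frac1M\sum_{\text{chosen }v'}g_{v'},\qquad s'_v=\frac1M\sum_{\text{other }v'}f_{v'},\qquad g_v=\min\{1-\tau,\ 1-\chi(s_v)e^{-s'_v}\},$$
where the sums range over the children of $v$.

Both partial derivatives of $1-\chi(s)e^{-s'}$ are nonnegative and nonincreasing in both variables. Adding a leaf changes at most one of $s_v$ and $s'_v$. By induction, the change is nonnegative and does not increase as the set grows. So $g_v$ is normalized, monotone and submodular. Let $U=g_{\rm root}$.

The planted leaves form a consistent set. On this set, every planted internal node has $s'_v=0$ and $g_v\ge s_v-\tau$. The optimum of $\Phi$ is therefore at least $1-H\tau=1/2$.

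**Queries do not reveal the planting.** Fix a set $S$. Let $\bar s_v$ be the average of $f_{v'}(S)$ over the $M$ chosen children of $v$. Call $v$ *exposed* if $z_v(S)<\ln(1/\tau)$ and $\bar s_v>\tau$.

When $z_v(S)<\ln(1/\tau)$, the quantity $M\bar s_v$ is a sum of independent variables in $[0,1]$ with mean $Mz_v(S)/D\le M\tau/2$. By a Chernoff bound, $v$ is exposed with probability at most $e^{-M\tau/6}$. There are at most $k$ internal nodes.

If no node is exposed, then $g_v(S)=f_v(S)$ at every planted node, by induction on height. Indeed, the induction hypothesis gives $s_v=\bar s_v$ and $s_v+s'_v=z_v$. If $s_v\le\tau$, the two formulas agree. If $z_v\ge\ln(1/\tau)$, both equal $1-\tau$.

Now fix the coins of an algorithm making at most $R=2^{(\log n)^d}$ queries, and run it on $f_{\rm root}$. This determines at most $R$ queried sets and the set of leaves read in its output. Except with probability $(R+1)ke^{-M\tau/6}$, the function $U$ agrees with $f_{\rm root}$ on all of them. In that event the run on $U$ is identical, and its output has value at most $2/(H+2)$.

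We have $n=\Theta(k^2)$, so $\log n=\Theta_d(H\log H)$, whereas $M\tau/6=H^{2d+1}/12$. The exceptional probability is thus $o(1/H)$. Since $U\le1$, averaging over the coins and the planting shows that some planting has
$$\mathbb E\,\Phi(Q)\le\frac3H=O_d\Big(\frac{\log\log n}{\log n}\Big).\qquad∎$$
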